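# Sharp error bounds for qualitative inequalities between squared partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhuri (2014) ordered the squared partial correlations of a Gaussian vector under exact conditional independence assumptions, and showed that the orderings can be reversed when an assumption is dropped. We ask how large the reversal can be. On the scale of mutual information, it is at most the Kullback–Leibler divergence from the assumed model in each of his four basic comparisons, and the factor one is sharp. For trees much more is true. Enlarging the conditioning set raises the mutual information between two sets of variables by at most the divergence from any Gaussian tree, in every dimension and for non-Gaussian laws as well. The proof uses a Cholesky-type factorisation in which the order of the variables is replaced by an arbitrary tournament. We also show that every linear entropy inequality valid on a Gaussian tree has an error bound linear in the divergence, with a constant that does not depend on the tree. No such bound need exist on a directed acyclic graph with four vertices.

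*Keywords:* Information inequalities, Kullback–Leibler divergence, M-matrices, squared partial correlation, tournaments, tree models.

## 1. Introduction

A graphical Markov model can determine which of two conditional associations is the stronger. Chaudhuri and Richardson (2003) found such orderings on Gaussian polytrees. Chaudhuri (2014) derived them from short lists of conditional independences, gave complete rules for trees, and proposed to use the rules in model selection. His counterexamples show that the orderings can fail when one of the independences fails. But a sample covariance matrix satisfies no independence exactly, and a population is seldom exactly Gaussian. It is therefore natural to ask whether the inequalities have versions, with an error term, that hold without these assumptions.

At Kullback–Leibler divergence $D$ from a model, a single mutual information typically moves by an amount of order $\sqrt D$. An error term of order $D$ is thus a strong requirement. It amounts to removing the hypotheses by Lagrange multipliers, which is not always possible. Kaced and Romashchenko (2013) call a conditional information inequality *essentially conditional* when no multipliers exist, and they give discrete examples. Boege and Bouthat (2026) give a Gaussian one.

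In this article we show that an error term of exactly $D$ suffices for Chaudhuri's four basic comparisons among Gaussian laws. For nested conditioning sets on a tree, it suffices for arbitrary sets of variables and arbitrary laws. The reason is a version of the entropy chain rule in which the variables may be ordered cyclically. We then treat all linear entropy inequalities of a Gaussian tree model, and prove that none is essentially conditional among Gaussian laws.

The closest earlier result comes from matrix analysis. Hall and Johnson (2008) conjectured that two ratios $R_2$ and $R_3$ of principal minors of a $4\times4$ positive definite matrix are at most one. Sendov and Yuan (2026) proved this. These two bounds turn out to be four-variable Gaussian cases of our question. Our Theorem 2 extends the bound on $R_3$ to every dimension, to every tree and beyond Gaussian laws.

For laws lying exactly in a tree model, the description of the valid inequalities is a variant of the theorem of Fallat, Hall and Johnson (1998) on inverse M-matrices. It rests on the familiar expansion of Gaussian determinants in walks (Malioutov et al., 2006; Le Jan, 2011). Our contribution there is the error bound. Entropy inequalities of a different, Shearer type relative to Gaussian free fields are proved by Caputo and Salez (2024).

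## 2. Squared partial correlation inequalities with an error term

Let $V$ be the set of components of a random vector. We write $a,c,z$ for components, $A,B,C,Z$ for sets of components, and $AB$ for $A\cup B$. All Gaussian laws are nondegenerate.

Throughout, $P$ is any law on $\mathbb R^V$ with a density, finite second moments and finite entropy. The reference law $Q$ is Gaussian, with density $q$ and concentration matrix $K$. Unless stated otherwise, entropies $h$, mutual informations $I$, partial covariances $\sigma$ and partial correlations $\rho$ refer to $P$. For Gaussian $P$,
$$I(a;c\mid Z)=-\tfrac12\log(1-\rho^2_{ac|Z}).$$
The chain rule for the divergence $D(P\|Q)$ gives two facts that we use repeatedly:
$$h(A)=-E_P\log q_A-D(P_A\|Q_A),\qquad 0\le D(P_A\|Q_A)\le D(P\|Q),\tag{1}$$
$$I(A;C\mid B)\le D(P\|Q)\quad\text{if } A\perp C\mid B\text{ under }Q.\tag{2}$$
Proofs of the numbered results are in Appendix A.

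### 2.1. Comparison with a fixed conditionate

Theorem 1 of Chaudhuri (2014) says that $a\perp c'\mid cZ$ implies $\rho^2_{ac'|Z}\le\rho^2_{ac|Z}$. Here the answer is immediate. If the independence holds under $Q$, then by (2),
$$I(a;c'\mid Z)\le I(a;c\mid Z)+I(a;c'\mid cZ)\le I(a;c\mid Z)+D(P\|Q).$$
His remaining comparisons do not follow from Shannon's inequalities, and they need a different argument.

### 2.2. Comparison with fixed correlates

#### 2.2.1. Situation 1. The conditionate is enlarged by an arbitrary set.

**Definition 1.** A Gaussian law is *attractive* if, after changing the signs of some components, all off-diagonal entries of its concentration matrix are nonpositive.

These are the signed MTP$_2$ laws of Lauritzen et al. (2019). Every Gaussian tree is attractive, since the signs can be fixed one edge at a time.

A *tournament* on $V$ contains exactly one of the arrows $u\to v$ and $v\to u$ for each pair $u\ne v$. Directed cycles are allowed. Write $pa(v)=\{u:u\to v\}$. By an *M-matrix* we mean an invertible matrix with nonpositive off-diagonal entries and a nonnegative inverse.

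**Lemma 1.** *Let $K$ be positive definite with nonpositive off-diagonal entries. For every tournament there is an M-matrix $L$ such that $K=L^TL$, and $L_{vu}=0$ unless $u=v$ or $u\to v$.*

For an acyclic tournament this is the classical fact that the triangular factors of an M-matrix are M-matrices (Fiedler and Pták, 1962). With cycles there is no order in which to eliminate the variables, and we construct $L$ by a monotone flow.

**Theorem 1.** *Suppose $Q$ is attractive. Then for every tournament on $V$ and every $P$,*
$$\sum_{v\in V}h(v\mid pa(v))\le h(V)+D(P\|Q).$$

For an acyclic tournament the left side equals $h(V)$. Arranging three blocks in a cycle gives our main comparison.

**Theorem 2.** *Suppose $Q$ is attractive. Then for every $P$ and all disjoint $A,B,C,Z\subseteq V$,*
$$I(A;C\mid BZ)\le I(A;C\mid B)+D(P\|Q).$$

The error term does not depend on the sizes of the sets or on the condition number of $K$. Departures from the graph and departures from normality are charged at the same rate.

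#### 2.2.2. Situation 2. One component is added or replaced by a proxy.

Theorems 2, 3 and 4 of Chaudhuri (2014) assume, respectively, that for some component $x$:

- **(C2)** $a\perp c\mid x$ and $ac\perp z\mid x$, with $B=\emptyset$.
- **(C3)** $a\perp c$ and $ac\perp zB\mid x$.
- **(C4)** Either $a\perp z$ and $az\perp cB\mid x$; or $a,c,z$ are mutually independent, and two of them are jointly independent of $B$ given $x$, or given $x$ and the third.

They also involve a proxy $z'$, under conditions that imply $ac\perp z'\mid Bz$. The conclusion is that the sequence $\rho^2_{ac|B},\ \rho^2_{ac|Bz'},\ \rho^2_{ac|Bz}$ decreases under (C2) and increases under (C3) and (C4). We need only a sign from each hypothesis.

**Definition 2.** Under a Gaussian law, the triple $(a,c,z)$ is of *fork type* given $B$ if $\sigma_{ac|zB}\,\sigma_{az|cB}\,\sigma_{cz|aB}\ge0$. It is of *collider type* given $B$ if $\sigma_{ac|B}\,\sigma_{az|B}\,\sigma_{cz|B}\le0$.

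Fork type means that the conditional law of the triple is attractive.

**Proposition 1.** *(C2) implies fork type. Each of (C3) and (C4) implies collider type.*

**Theorem 3.** *Let $P$ be Gaussian, and suppose $ac\perp z'\mid Bz$ under $Q$. Let $(Z_1,Z_2)$ be any of the pairs $(Bz,B)$, $(Bz',B)$ and $(Bz,Bz')$.*

1. *If $(a,c,z)$ is of fork type given $B$ under $Q$, then $I(a;c\mid Z_1)\le I(a;c\mid Z_2)+D(P\|Q)$.*
2. *If it is of collider type, then $I(a;c\mid Z_2)\le I(a;c\mid Z_1)+D(P\|Q)$.*

The first two pairs are close to the work of Sendov and Yuan (2026). For example, take $B=\{b\}$ and $Q=P_aP_cP_zP_{b|acz}$. Part 2 for the pair $(Bz,B)$ is then their bound $R_2\le1$, applied to the concentration matrix of $P$. The third pair, in which the conditionates are not nested, takes most of the proof.

## 3. Application to tree models

Let $G=(V,E)$ be a tree, and let $\mathcal M(G)$ be the set of Gaussian laws that are Markov with respect to $G$. Theorem 7 of Chaudhuri (2014) compares two arbitrary conditionates on $G$. It extends to all laws as follows.

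**Corollary 1.** *Let $Q\in\mathcal M(G)$. Suppose $A$, $C$ and $Z_1\cup Z_2$ are disjoint, and $AC\perp Z_2\setminus Z_1\mid Z_1$ under $Q$. Then for every $P$,*
$$I(A;C\mid Z_1)\le I(A;C\mid Z_2)+2D(P\|Q).$$
*If $Z_2\subseteq Z_1$, the factor $2$ can be replaced by $1$.*

Now let $P$ be Gaussian with correlation matrix $R$. The member of $\mathcal M(G)$ with the same edge margins as $P$ is at divergence
$$\delta_G=\sum_{v}h(v)-\sum_{uv\in E}I(u;v)-h(V)=\frac12\log\frac{\prod_{uv\in E}(1-\rho_{uv}^2)}{\det R}\tag{3}$$
(Chow and Liu, 1968). This is a sum of conditional mutual informations whose vanishing defines the model. Substituting it in Theorem 2 leaves no hypothesis at all.

**Corollary 2.** *For every positive definite correlation matrix $R$, every tree $(V,E)$, and all disjoint $\{a\},\{c\},B,Z$,*
$$\frac{1-\rho^2_{ac|BZ}}{1-\rho^2_{ac|B}}\ \ge\ \frac{\det R}{\prod_{uv\in E}(1-\rho^2_{uv})}.$$

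The bound $R_3\le1$ of Sendov and Yuan (2026) is the case of a star with three leaves $a,c,z$, where $B=\emptyset$ and $Z=\{z\}$.

We turn to general linear inequalities. Let $A_1,\dots,A_m$ be disjoint nonempty sets. For $S\subseteq[m]=\{1,\dots,m\}$ put $A_S=\bigcup_{j\in S}A_j$. The *co-information* given a further disjoint set $B$ is
$$I(A_1;\dots;A_m\mid B)=-\sum_{S\subseteq[m]}(-1)^{|S|}h(BA_S).$$
For $m=2$ it is the mutual information. For $m=3$ it equals $I(A_1;A_2\mid B)-I(A_1;A_2\mid BA_3)$. Among discrete Markov fields, only forests of paths force all co-informations to be nonnegative (Yeung et al., 2019).

**Theorem 4.** *Suppose $Q$ is attractive and $m\ge2$. Then for every $P$,*
$$I(A_1;\dots;A_m\mid B)\ge-(m+2^{m-1})\,D(P\|Q).$$

For real coefficients $\alpha_S$, define
$$\mathcal E(P)=\sum_{\emptyset\ne S\subseteq[m]}\alpha_S\,h(A_S),\qquad \phi(J)=\sum_{S:\,S\cap J\ne\emptyset}\alpha_S .$$
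Call $J\subseteq[m]$ a *trace* if some subtree of $G$ meets $A_j$ for all $j\in J$ and for no other $j$. Write $t^+=\max(t,0)$.

**Theorem 5.** *The following are equivalent.*

1. *$\mathcal E(Q)\ge0$ for all $Q\in\mathcal M(G)$.*
2. *$\phi(\{j\})=0$ for each $j$, and $\phi(J)\ge0$ for each trace $J$.*
3. *$\mathcal E(P)\ge-\lambda\,D(P\|Q)$ for all $P$ and all $Q\in\mathcal M(G)$, where $\lambda=\sum_S\alpha_S^++\sum_J|J|\,\phi(J)^+$.*

The constant $\lambda$ depends only on the coefficients. In particular, every valid inequality on $\mathcal M(G)$ is a special case of an inequality $\mathcal E+\lambda\delta_G\ge0$ that holds for all Gaussian laws.

## 4. Application to polytree models and model selection

Chaudhuri (2014, Section 4) locates the mouth of a tributary by comparing $\rho^2_{ac|b}$ with $\rho^2_{ac|bz}$. The main stream is a directed path $a\to\cdots\to c\to\cdots\to b$ in a polytree, and the stream from $z$ flows into it at a vertex $x$.

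- If $x$ lies between $a$ and $c$, then (C4) holds, and $(a,c,z)$ is of collider type given $b$.
- If $x$ lies between $c$ and $b$, then $a\perp z\mid cb$, and the triple is of fork type.

To use the rule on data, one must know how large a reversal sampling error can produce. The argument behind Theorem 3 gives a bound free of unknown parameters. Take $N\ge|B|+4$ independent observations from $Q$. Let $\hat\rho$ denote sample partial correlations, let $T_\nu$ be a Student variable with $\nu$ degrees of freedom, and put
$$\hat F=\frac12\log\frac{1-\hat\rho^2_{ac|Bz}}{1-\hat\rho^2_{ac|B}},\qquad p_\nu(t)=3\Pr\Big\{T_\nu>\sqrt{\nu(e^{2t}-1)}\Big\}.$$

**Theorem 6.** *Let $t>0$. If $(a,c,z)$ is of fork type given $B$ under $Q$, then $\Pr(\hat F<-t)\le p_{N-|B|-3}(t)$. If it is of collider type, then $\Pr(\hat F>t)\le p_{N-|B|-2}(t)$.*

So we may place the junction below $c$ when $\hat F>t$, place it above $c$ when $\hat F<-t$, and abstain otherwise. The threshold needed is of order $1/N$, although $\hat F$ typically fluctuates on the scale $1/\sqrt N$. For large $N$, taking $t=2.3/N$ keeps the probability of a wrong placement below $0.05$.

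## 5. Necessity of the constants and of the assumptions

### 5.1. The constants

Let $P$ be Gaussian with $a\perp c$ and $z=a+c+\text{noise}$. Let $Q$ be the chain $a-z-c$ with the same edge margins. Then
$$I(a;c\mid z)-I(a;c)=I(a;c\mid z)=D(P\|Q)>0.$$
Next let $P$ be a Gaussian chain $a-z-c$ with nonzero correlations, and let $Q=P_aP_cP_{z|ac}$. Then
$$I(a;c)-I(a;c\mid z)=I(a;c)=D(P\|Q)>0.$$
Hence the factor one cannot be lowered in Theorems 1, 2 or 3. For the pairs involving $z'$, let $z'$ be either independent noise or $z$ plus vanishingly small noise, under both laws.

The constant in Theorem 4 must grow exponentially. Take $P=N(0,\mathrm{Id}+tUU^T)$, where $U$ is an $m\times r$ matrix, $r<m$, with all $r\times r$ minors nonzero. Let $Q$ be the product of the margins of $P$. As $t\to\infty$, any $s$ components have entropy $\frac12\min(s,r)\log t+O(1)$. The ratio of the co-information of all $m$ components to $D(P\|Q)$ therefore tends to $(-1)^{r-1}\binom{m-2}{r-1}/(m-r)$. Now take $r$ even and close to $m/2$.

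### 5.2. The graph

On any undirected graph with a cycle, the conclusion of Theorem 2 fails for some Markov law $P=Q$. Let $a,c$ be adjacent on the cycle, and let $z$ be a third vertex on it. Give small nonzero weights to the cycle and zero weight to all other edges. Choose $K_{ac}$ to cancel the contribution of the rest of the cycle. Then $\rho_{ac}=0\ne\rho_{ac|z}$.

Even a valid inequality may have no linear error bound. Consider the directed acyclic graph in which two independent vertices $x,y$ are the parents of both $a$ and $c$.

**Proposition 2.** *Every Gaussian law on this graph satisfies*
$$I(a;c)\le2I(a;c\mid x)+2I(a;c\mid y).$$
*There is no finite $\lambda$ such that adding $\lambda D(P\|Q)$ to the right side makes this valid for all Gaussian $P$ and all $Q$ in the model.*

## 6. Discussion

The proof of Theorem 5 applies to the attractive laws on any undirected graph, with connected vertex sets in place of subtrees. Margins of attractive laws are attractive, so Theorems 1, 2 and 4 also cover Gaussian trees with hidden vertices.

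We have not determined whether the factor $2$ in Corollary 1 can be lowered for conditionates that are not nested. Theorem 3 lowers it to $1$ when $P$ is Gaussian, the correlates are single components and one vertex is exchanged. We also do not know whether Theorem 3 keeps the factor one for non-Gaussian $P$, or whether every linear inequality valid on a Gaussian polytree has a linear error bound.

## Appendix A. Proofs

Inequalities between vectors or matrices are entrywise, and $\succeq$ is the positive semidefinite order. We use the following standard fact (Berman and Plemmons, 1994, Chapter 6). For a square matrix $L$ with nonpositive off-diagonal entries, these are equivalent:

- $L$ is an M-matrix.
- $Ly>0$ for some $y>0$.
- The diagonal part $\Delta$ of $L$ is positive, and $\mathrm{Id}-\Delta^{-1}L$ has spectral radius below one.

**Proof of Lemma 1.** Let $\mathcal L$ be the linear space of matrices with the prescribed zeros. Both $\mathcal L$ and the space of symmetric matrices have one coordinate for each unordered pair $\{u,v\}$, with $u=v$ allowed. In these coordinates the derivative of $L\mapsto L^TL$ is a square matrix $\mathcal J_L$, given by
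$$(\mathcal J_LX)_{uv}=\sum_k(L_{ku}X_{kv}+X_{ku}L_{kv}),\qquad X\in\mathcal L.$$

We claim that $\mathcal J_L$ is an M-matrix whenever $L\in\mathcal L$ is one. Diagonal entries of $L$ occur in this sum only in the terms $L_{uu}X_{uv}$ and $X_{vu}L_{vv}$. These involve only the coordinate $\{u,v\}$ of $X$. So the off-diagonal entries of $\mathcal J_L$ are nonpositive. Choose $y>0$ with $Ly>0$. Then
$$\sum_{u,v}y_uy_v(\mathcal J_LX)_{uv}=2\sum_{k,v}(Ly)_k\,y_v\,X_{kv}.$$
Every coordinate of $X$ has a positive coefficient on the right. Thus a positive combination of the rows of $\mathcal J_L$ is a positive vector. So $\mathcal J_L^T$ is an M-matrix, and hence so is $\mathcal J_L$.

Assume first that all off-diagonal entries of $K$ are strictly negative. Let $\Omega\subset\mathcal L$ be the open set of M-matrices whose permitted off-diagonal entries are all strictly negative. Let $L_0\in\mathcal L$ have diagonal entries $s$ and permitted off-diagonal entries $-s^{-2}$. For large $s$ we have $L_0\in\Omega$ and $K_0:=L_0^TL_0\ge K$, because the diagonal of $K_0$ tends to infinity and its other entries tend to zero.

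Starting from $L_0$, solve
$$\frac{d}{dt}L_t=\mathcal J_{L_t}^{-1}(K-K_0)$$
in $\Omega$, on the maximal interval $[0,t^*)$. Then $L_t^TL_t=K_t:=(1-t)K_0+tK$. By the claim, every entry of $L_t$ is nonincreasing.

Suppose $t^*\le1$. The squared entries of $L_t$ sum to $\operatorname{tr}K_t$, so $L_t$ is bounded and has a limit $L_*$ as $t\uparrow t^*$. This limit is invertible, since $K_{t^*}$ is positive definite. Moreover $L_*^{-1}=\lim L_t^{-1}\ge0$ and $L_*\le L_0$. Thus $L_*\in\Omega$, which contradicts maximality. So $t^*>1$, and $L_1$ is the required factor.

In general, apply this to $K-\varepsilon\mathbf 1\mathbf 1^T$ and let $\varepsilon\downarrow0$. The factors are bounded. Any limit point $L$ satisfies $L^TL=K$, so it is invertible, and its inverse is a limit of nonnegative matrices. ∎

**Proof of Theorem 1.** After a translation and sign changes, $Q$ is centred and Lemma 1 applies. Write $L=\Delta(\mathrm{Id}-Y)$, where $\Delta$ is the diagonal part of $L$. Then $Y\ge0$ has spectral radius below one, so
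$$\det(\mathrm{Id}-Y)=\exp\Big(-\sum_{n\ge1}\operatorname{tr}(Y^n)/n\Big)\in(0,1].$$
Hence $0<\det L\le\prod_vL_{vv}$, and
$$q(x)=\frac{\det L}{(2\pi)^{|V|/2}}e^{-|Lx|^2/2}\le\prod_v f_v(x),\qquad f_v(x)=\frac{L_{vv}}{\sqrt{2\pi}}e^{-(Lx)_v^2/2}.$$
The function $f_v$ depends only on $x_v$ and $x_{pa(v)}$, and it is a probability density in $x_v$. Gibbs' inequality gives $h(v\mid pa(v))\le-E_P\log f_v$. The sum of these bounds is at most $-E_P\log q=h(V)+D(P\|Q)$. ∎

**Proof of Theorem 2.** Let $U=V\setminus ABCZ$. Order each of the five blocks linearly, and orient the pairs within a block accordingly. Between blocks, direct all arrows out of $B$, all arrows into $U$, and $Z\to A\to C\to Z$. By the chain rule within blocks, the left side in Theorem 1 equals
$$h(B)+h(A\mid BZ)+h(C\mid AB)+h(Z\mid BC)+h(U\mid ABCZ).$$
On the other hand,
$$h(V)=h(B)+h(C\mid B)+h(Z\mid BC)+h(A\mid BCZ)+h(U\mid ABCZ).$$
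The difference is $I(A;C\mid BZ)-I(A;C\mid B)$. ∎

**Proof of Proposition 1.** Take $\sigma_{xx}=1$, and let $(i,j,k)$ denote a permutation of $(a,c,z)$. Under (C2), $\sigma_{ij|k}=\sigma_{ix}\sigma_{jx}\sigma_{xx|k}$. The product of the three such terms is nonnegative.

Under (C3),
$$\sigma_{ac|B}=-\sigma_{ax}\sigma_{cx}(1-\sigma_{xx|B}),\qquad \sigma_{az|B}=\sigma_{ax}\sigma_{xz|B},\qquad \sigma_{cz|B}=\sigma_{cx}\sigma_{xz|B}.$$
The product is nonpositive. The first case of (C4) is (C3) with $c$ and $z$ exchanged.

In the second case of (C4), let $i,j$ be the two distinguished components. Since $\sigma_{ik}=\sigma_{jk}=0$, there is a row vector $r$ with $\Sigma_{iB}=\sigma_{ix}r$ and $\Sigma_{jB}=\sigma_{jx}r$. The product of the three partial covariances given $B$ is then
$$-\sigma_{ix}^2\sigma_{jx}^2\,(r\Sigma_{BB}^{-1}r^T)\,(r\Sigma_{BB}^{-1}\Sigma_{Bk})^2\le0.\qquad∎$$

**Proof of Theorem 3.** Replace $P$ and $Q$ by the centred conditional laws of $(a,c,z,z')$ given $B$. This does not increase the divergence, so we may assume $B=\emptyset$. Put
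$$D_3=D(P_{acz}\|Q_{acz}),\qquad\kappa=I(ac;z'\mid z),\qquad F(z)=I(a;c)-I(a;c\mid z),$$
and define $F(z')$ likewise. The chain rule gives $D(P\|Q)\ge D_3+\kappa$. Since co-information is symmetric,
$$F(z)=I(i;j)-I(i;j\mid k)\tag{4}$$
for every permutation $(i,j,k)$ of $(a,c,z)$.

Call $P$ *strict* if it satisfies the inequality of Definition 2 assumed for $Q$, with strict inequality. We first show that if $P$ is not strict, then for some permutation,
$$D_3\ge I(i;j\mid k)\ \text{ in part 1},\qquad D_3\ge I(i;j)\ \text{ in part 2}.\tag{5}$$
Join the concentration matrices of $P_{acz}$ and $Q_{acz}$ by a segment, and let $Q_t$, $0\le t\le 1$, be the corresponding laws. The function $D(P_{acz}\|Q_t)$ is convex and vanishes at one end, so it is at most $D_3$. By continuity, the relevant product in Definition 2 vanishes under some $Q_t$. That law satisfies $i\perp j\mid k$ in part 1, or $i\perp j$ in part 2. Now (2) gives (5).

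*The first two pairs.* In part 1, the density $q(a,c,z)q(z'\mid z)$ is attractive, and Theorem 2 applies.

In part 2, a strict $P$ has $|\sigma_{ac|z}|\ge|\sigma_{ac}|$. Conditioning does not increase variances, so $F(z)\le0$. If $P$ is not strict, then $F(z)\le D_3$ by (4) and (5). Under $Q$, replacing $z$ by $z'$ multiplies the product of the three correlations by $\rho^2_{zz'}$. So $(a,c,z')$ is also of collider type, and the same argument gives $F(z')\le D(P\|Q)$.

*The third pair, when $P$ is not strict.* In part 1, (4) and (5) give $F(z)+D_3\ge I(i;j)$. Also
$$F(z')\le\min\{I(a;c),I(a;z'),I(c;z')\}\le\min\{I(a;c),I(a;z),I(c;z)\}+\kappa.$$
Thus $F(z')\le F(z)+D_3+\kappa$, as required.

In part 2, (4) and (5) give $I(i;j\mid k)\le D_3-F(z)$. For the tree with edges $ik$, $jk$ and $zz'$, the quantity (3) equals $I(i;j\mid k)+\kappa$. Theorem 2 for this tree yields
$$-F(z')\le I(i;j\mid k)+\kappa\le-F(z)+D_3+\kappa.$$

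*The third pair, part 1, when $P$ is strict.* Choose signs so that all three $\sigma_{ij|k}$ are positive. The covariances of $a,c,z$ are then positive too. Rescale $a$ so that $\sigma_{az}=\sigma_{cz}$, which makes $a-c$ independent of $z$.

On the plane spanned by $a$ and $c$, let $\|\cdot\|_1^2$ and $\|\cdot\|_2^2$ be the conditional variances given $z$ and given $z'$. Then
$$\|a-c\|_2\le\|a-c\|_1,\qquad \|\cdot\|_2^2\ge e^{-2\kappa}\|\cdot\|_1^2.\tag{6}$$
The first inequality holds because $a-c\perp z$. For the second, let $S_1,S_2,S_{12}$ be the covariance matrices of $(a,c)$ given $z$, $z'$ and $zz'$. The eigenvalues of $S_1^{-1}S_{12}$ lie in $(0,1]$ and have product $e^{-2\kappa}$. Hence $S_2\succeq S_{12}\succeq e^{-2\kappa}S_1$.

The triangle with vertices $p_1=0$, $p_2=a$, $p_3=c$ is acute in the first norm. Indeed, the inner product of the two sides at $0$ is $\sigma_{ac|z}>0$. At $a$ it is $\sigma_{aa}-\sigma_{ac}=\sigma_{aa}\sigma_{cz|a}/\sigma_{cz}>0$, and similarly at $c$. So its circumcentre in that norm is a convex combination $o=\sum_l\pi_lp_l$.

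Let $r_1,r_2$ be the circumradii in the two norms. A weighted mean minimises the weighted sum of squared distances in any Euclidean norm. Therefore
$$r_2^2\ge\sum_l\pi_l\|p_l-o\|_2^2\ge e^{-2\kappa}r_1^2.$$
By the law of sines and (6),
$$1-\rho^2_{ac|z'}=\frac{\|a-c\|_2^2}{4r_2^2}\le e^{2\kappa}\,\frac{\|a-c\|_1^2}{4r_1^2}=e^{2\kappa}(1-\rho^2_{ac|z}).$$
This says that $I(a;c\mid z)\le I(a;c\mid z')+\kappa$.

*The third pair, part 2, when $P$ is strict.* Put $\beta_a=\sigma_{az}/\sigma_{zz}$ and $\beta_c=\sigma_{cz}/\sigma_{zz}$. Let $g$ be an independent Gaussian variable with variance $-\sigma_{ac}/(\beta_a\beta_c)>0$, and set
$$\tilde a=a+\beta_ag,\qquad\tilde c=c+\beta_cg,\qquad\tilde z=z+g.$$
Then $\tilde a\perp\tilde c$. The residual
$$\xi=(a-\beta_az,\ c-\beta_cz)=(\tilde a-\beta_a\tilde z,\ \tilde c-\beta_c\tilde z)$$
is independent of $(z,g)$. Hence $I(\tilde a;\tilde c\mid\tilde z)=I(a;c\mid z)$ and $I(\tilde a\tilde c;gz'\mid\tilde z)=I(\xi;zz')=\kappa$.

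Choose $u=z'-\eta g$ so that $u\perp g\mid\tilde z$. For the star with centre $\tilde z$ and leaves $\tilde a,\tilde c,g,u$, the quantity (3) equals $I(a;c\mid z)+\kappa$. Theorem 2 gives
$$I(a;c\mid z')=I(\tilde a;\tilde c\mid gu)\le I(\tilde a;\tilde c)+I(a;c\mid z)+\kappa=I(a;c\mid z)+\kappa.\qquad∎$$

**Proof of Corollaries 1 and 2.** Let $Z'=Z_2\setminus Z_1$. The chain rule gives
$$I(A;C\mid Z_1)\le I(A;C\mid Z_1Z')+I(A;Z'\mid Z_1).$$
By Theorem 2, the first term on the right is at most $I(A;C\mid Z_2)+D(P\|Q)$. The second is at most $D(P\|Q)$ by (2), and it vanishes if $Z'=\emptyset$. Corollary 2 follows from Theorem 2 and (3) by exponentiating. ∎

Theorems 4 and 5 rest on the next lemma. Walks are taken in the graph of the nonzero off-diagonal entries of $K$. A walk is *covering* if it avoids $B$ and meets each of $A_1,\dots,A_m$.

**Lemma 2.** *Let $Q$ be attractive, let $m\ge2$, and put $\ell=\sum_{S\subseteq[m]}(-1)^{|S|}\log q_{BA_S}$. Then $E_P\ell\ge-mD(P\|Q)$ for every $P$. If there is no covering walk, then $\ell\equiv0$.*

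*Proof.* **Step 1: expansion in walks.** Since $m\ge2$, the signs $(-1)^{|S|}$ of the sets $BA_S$ containing any given vertex sum to zero. So we may centre and rescale the components, and assume $K=\mathrm{Id}-W$, where $W\ge0$ has zero diagonal. Positive definiteness and the Perron–Frobenius theorem show that $W$ has spectral radius below one.

For a walk $\gamma$, let $|\gamma|$ be its length and $w(\gamma)$ the product of the entries of $W$ along it. Closed walks have a starting point and positive length. For $U\subseteq V$, let $\Gamma^U$ be $(K_{U^cU^c})^{-1}$ padded with zeros. Its entries are the total weights of the walks avoiding $U$ with given endpoints.

Write $\Sigma=K^{-1}$. By the Schur complement formula, $(\Sigma_{UU})^{-1}$ padded with zeros is $K-K\Gamma^UK$. Also
$$\log\det\Sigma_{UU}=\log\det K_{U^cU^c}-\log\det K=\sum_{\gamma\text{ closed, meeting }U}\frac{w(\gamma)}{|\gamma|}.$$
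Inclusion–exclusion now gives
$$\ell(x)=f+\tfrac12x^TK\Gamma^*Kx,\qquad f=\frac12\sum_{\gamma\text{ closed, covering}}\frac{w(\gamma)}{|\gamma|},$$
where $\Gamma^*$ is the matrix of total weights of covering walks. This proves the last assertion.

**Step 2: the spectrum.** Call a covering walk *minimal* if no proper initial segment of it is covering. Let $H$ be the matrix of total weights of minimal walks, indexed by $B^c$. Cut each covering walk when it first becomes covering. This shows that $\Gamma^*=H\Gamma^B$ on $B^c\times B^c$.

Hence $\Gamma^*K$ is block triangular, with diagonal blocks $H$ and $0$. It is similar to the symmetric matrix $K^{1/2}\Gamma^*K^{1/2}$, so its eigenvalues $\theta_i$ are real. Under $Q$, the variable $\ell$ is distributed as $f+\frac12\sum_i\theta_iy_i^2$, with independent standard normal $y_i$.

A minimal walk ends in a set $A_j$ that it has not met before, so it is not closed. Thus $\sum_i\theta_i=\operatorname{tr}H=0$. A walk splits into consecutive minimal walks in at most one way. Thus $\sum_nH^n\le\Gamma^B$ on $B^c\times B^c$, and $|\theta_i|<1$.

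**Step 3: a bound on the second moment.** We claim that
$$\sum_i\theta_i^2=\operatorname{tr}H^2\le4(m-1)f.\tag{7}$$
Extend a closed covering walk $\gamma$ of length $n$ periodically to $\mathbb Z$. Let $\tau(s)$ be the first time at which the walk started at time $s$ has met every $A_j$. The map $\tau$ is nondecreasing, $\tau(s)>s$, and $\tau(s+n)=\tau(s)+n$.

Call $s$ *good* if $\tau(\tau(s))=s+n$, and let $n_0(\gamma)$ be the number of good residues modulo $n$. The walks counted by $\operatorname{tr}H^2$ are those for which $0$ is good. Averaging over cyclic shifts gives
$$\operatorname{tr}H^2=\sum_{\gamma\text{ closed, covering}}\frac{w(\gamma)\,n_0(\gamma)}{|\gamma|}.$$
It remains to show that $n_0(\gamma)\le2(m-1)$.

Let $s$ be any value of $\tau$, so that $\gamma_s$ lies in one of the sets $A_j$. By monotonicity, each value of $\tau$ in $(s,\tau(s)]$ equals $\tau(r)$ for some $r\le s$. It is the time of the first visit, from $r$ onwards, to some $A_j$. So $\gamma_s\notin A_j$, and it is also the time of the first visit to $A_j$ after $s$. Hence $(s,\tau(s)]$ contains at most $m-1$ values of $\tau$.

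Every good $s$ is a value of $\tau$, since $s=\tau(\tau(s)-n)$. For a good $s$, the period $(s,s+n]$ is the union of $(s,\tau(s)]$ and $(\tau(s),\tau(\tau(s))]$. It therefore contains at most $2(m-1)$ good times. This proves (7).

**Step 4: an exponential moment.** For $|u|\le t<1$ we have $u-\log(1+u)\le u^2/\{2(1-t)\}$. Using $\sum_i\theta_i=0$ and (7), we get for $0<t<1$
$$\log E_Qe^{-t\ell}=-tf+\frac12\sum_i\{t\theta_i-\log(1+t\theta_i)\}\le-tf+\frac{t^2(m-1)}{1-t}f.$$
The right side is zero at $t=1/m$. Apply the variational inequality $E_P\psi\le D(P\|Q)+\log E_Qe^\psi$ with $\psi=-\ell/m$. ∎

**Proof of Theorem 4.** By (1), the co-information equals
$$E_P\ell+\sum_S(-1)^{|S|}D(P_{BA_S}\|Q_{BA_S}).$$
Lemma 2 bounds the first term. Each of the $2^{m-1}$ terms with $|S|$ odd is at least $-D(P\|Q)$, and the others are nonnegative. ∎

**Proof of Theorem 5.** Taking $P=Q$ shows that 3 implies 1.

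Assume 1. Multiplying the components in $A_j$ by $t>0$ preserves $\mathcal M(G)$ and adds $|A_j|\phi(\{j\})\log t$ to $\mathcal E$. So $\phi(\{j\})=0$.

Let $T$ be a subtree with trace $J$. Root it, and give the root variance $1+t$. Let each other vertex of $T$ be its parent plus independent standard normal noise, and let the vertices outside $T$ be independent standard normal. This law lies in $\mathcal M(G)$. Its covariance matrix is $\Sigma_0+t\mathbf 1_T\mathbf 1_T^T$, with $\Sigma_0$ fixed and positive definite. As $t\to\infty$, the entropy of $A_S$ is $\frac12\log t+O(1)$ if $S\cap J\ne\emptyset$, and is constant otherwise. Thus $\mathcal E=\frac12\phi(J)\log t+O(1)$, and 2 follows.

Assume 2. For nonempty $J\subseteq[m]$ put $\ell_J=\sum_{S\subseteq J}(-1)^{|S|}\log q_{A_{S\cup J^c}}$. Möbius inversion gives $-\log q_{A_S}=\sum_{J:\,J\cap S\ne\emptyset}\ell_J$. So by (1),
$$\mathcal E(P)=\sum_{J\ne\emptyset}\phi(J)\,E_P\ell_J-\sum_S\alpha_S\,D(P_{A_S}\|Q_{A_S}).$$
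The second sum is at most $\sum_S\alpha_S^+D(P\|Q)$. In the first sum, singletons contribute nothing. For $|J|\ge2$, apply Lemma 2 to the sets $A_j$, $j\in J$, with $B=A_{J^c}$. The vertices of a covering walk form a subtree with trace $J$. So $\ell_J\equiv0$ unless $J$ is a trace. If $J$ is a trace, then $\phi(J)\ge0$ and $E_P\ell_J\ge-|J|D(P\|Q)$. This proves 3. ∎

**Proof of Theorem 6.** For fork type, choose signs so that the three population partial correlations $\rho_{ij|kB}$ are nonnegative. If their sample versions are all nonnegative, then $\hat F\ge0$. This follows from Theorem 2, with both laws equal to the fitted conditional law of $(a,c,z)$.

So on the event $\hat F<-t$, some $\hat\rho_{ij|kB}$ is negative. By (4) it also satisfies $-\frac12\log(1-\hat\rho^2_{ij|kB})>t$. With $\nu=N-|B|-3$, the statistic $\sqrt\nu\,\hat\rho_{ij|kB}/(1-\hat\rho_{ij|kB}^2)^{1/2}$ is then below $-\sqrt{\nu(e^{2t}-1)}$.

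This is the Student statistic for the coefficient of $j$ in the regression of $i$ on $j,k,B$ and an intercept. Given the regressors, it has a noncentral Student law with nonnegative noncentrality. It is therefore stochastically at least $T_\nu$. A union bound over the three pairs gives the first assertion.

For collider type, choose signs so that the three $\rho_{ij|B}$ are nonpositive. By Theorem 3 and (4), $\hat F>t$ forces some $\hat\rho_{ij|B}>0$ with $-\frac12\log(1-\hat\rho^2_{ij|B})>t$. The same argument applies with $\nu=N-|B|-2$. ∎

**Proof of Proposition 2.** For a $2\times2$ covariance matrix $S$, put $s(S)=|S_{12}|/\sqrt{\det S}$. The corresponding mutual information is $\frac12\log(1+s^2)$.

In the model, $(a,c)$ has covariance matrix $\Delta+uu^T+vv^T$, with $\Delta$ diagonal. Its covariance matrices given $x$ and given $y$ are $\Delta+vv^T$ and $\Delta+uu^T$. Let $s_0,s_1,s_2$ be the values of $s$ at these three matrices. The off-diagonal entries add and the first determinant is the largest, so $s_0\le s_1+s_2$. Hence
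$$1+s_0^2\le1+2s_1^2+2s_2^2\le(1+s_1^2)^2(1+s_2^2)^2,$$
which is the stated inequality.

Now let $x,y$ be independent standard normal variables, and set $a=\sqrt t\,(x+y)+e_a$ and $c=\sqrt t\,(x+y)+e_c$. The errors are jointly Gaussian, have unit variances and are independent of $(x,y)$. Let their correlation be $-\varepsilon t$ under $P$ and $0$ under $Q$, where $0<\varepsilon<1$. As $t\to0$,
$$I(a;c)\sim\tfrac12(2-\varepsilon)^2t^2,\qquad I(a;c\mid x)=I(a;c\mid y)\sim\tfrac12(1-\varepsilon)^2t^2,\qquad D(P\|Q)\sim\tfrac12\varepsilon^2t^2.$$
The violation divided by $D(P\|Q)$ tends to $4/\varepsilon-3$, which is unbounded as $\varepsilon\to0$. ∎
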